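\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Exact deviations of the empirical mean]{Exact worst-case deviations of the empirical mean under a finite $\alpha$-th moment assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the worst-case tail of the empirical mean of a large sample when only a bound on the $\alpha$-th central moment is known, for every $\alpha\in(1,2]$ and at every confidence level. The answer is the larger of two explicit Poisson probabilities. It has a phase transition at a tail probability between $0.293$ and $0.394$. Below this level the worst error is caused by the presence of a rare value, and above it by the absence of one. The proof rests on a sharp tail inequality for compensated Poisson sums with jumps of both signs. As an application, we find the exact leading constant of the optimally tuned median-of-means estimator for samples with infinite variance.
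\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\dots,X_n$ be independent samples from a law $\Pi$ with mean $m$, and let
$$\bar X=\frac{X_1+\dots+X_n}{n}.$$
For $\alpha\in(1,2]$, write $\mathcal P_\alpha(v)$ for the class of laws with $\E|X_1-m|^\alpha\le v$. Catoni \cite{C12} showed for $\alpha=2$ that an ${\rm M}$-estimator has much smaller deviations than $\bar X$ at high confidence. Chen, Jin, Li and Xu \cite{CJLX} carried the estimator and the comparison over to $\alpha\in(1,2)$.

One side of this comparison is now well understood. Measure deviations in units of $v^{1/\alpha}n^{1/\alpha-1}$ and allow probability $\epsilon$ in each tail. For large $n$, the ${\rm M}$-estimators of \cite{LYLO,BFLS} have deviation at most $L_\alpha(\log\epsilon^{-1})^{1-1/\alpha}$, where $L_\alpha=\alpha^{1/2}(2-\alpha)^{1/\alpha-1/2}$. Van Parys and Zwart \cite{PZ} proved that no estimator has a smaller constant as $\epsilon\to0$. For $\bar X$ itself, \cite[Section 3]{CJLX} only places the limiting worst-case deviation between $(3\epsilon)^{-1/\alpha}e^{-3e\epsilon/\alpha}$ and $(2/\epsilon)^{1/\alpha}$, and the lower bound needs $\epsilon<(3e)^{-1}$.

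We find the whole worst-case tail. For $t>0$ let $\lambda_t\in(0,1)$ solve $1-\lambda_t=t\lambda_t^{1/\alpha}$, and put
\begin{equation}\label{Q}
Q_\alpha(t)=\max\Big\{1-e^{-\lambda_t},\ \exp\big(-t^{\frac{\alpha}{\alpha-1}}\big)\Big\}.
\end{equation}
Theorem \ref{mean} states that, for all $\alpha\in(1,2]$ and all $t>0$,
$$\lim_{n\to\infty}\ \sup_{\Pi\in\mathcal P_\alpha(v)}\PP\big(\bar X-m\ge t\,v^{1/\alpha}n^{1/\alpha-1}\big)=Q_\alpha(t).$$
Equivalently, the worst-case deviation at level $\epsilon\in(0,1)$ is
\begin{equation}\label{T}
T_\alpha(\epsilon)=Q_\alpha^{-1}(\epsilon)=\max\Big\{\frac{1+\log(1-\epsilon)}{|\log(1-\epsilon)|^{1/\alpha}},\ (\log\epsilon^{-1})^{1-1/\alpha}\Big\}.
\end{equation}
For $\alpha=1.5$ and $\epsilon=0.05$ this is $6.87$, whereas the bounds above are $2.70$ and $11.70$. We have not found \eqref{Q} in the literature, even for $\alpha=2$, where it is the sharp large-sample form of Cantelli's inequality. Our upper bound has an explicit error term for every $n$. We do not identify the exact supremum for a fixed $n$, or the supremum of the sum of the two tails.

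Extremal problems for tails of independent sums go back at least to Hoeffding and Shrikhande \cite{HS} and Samuels \cite{S}. They are hard because the tail is a nonlinear function of $\Pi$. Moment inequalities \cite{BE,P} give only its order. For nonnegative summands with given means, the conjectures of Feige \cite{F} and Samuels were recently settled, see Vlassis and Thomas \cite{VT}, Fu et al.\ \cite{Fu} and Ling \cite{L}. Han and Nie \cite{HN} refined Samuels' inequality by means of a conditional expectation of the sum. These are the closest earlier results. They suggest the first term of \eqref{Q}, and we too use the conditional mean below the threshold, but our proof does not rely on them. Our summands are unbounded on both sides, and two extremal laws of opposite skewness compete.

After Poissonization, the sum splits into independent parts with downward and upward jumps, and the argument has two steps. The first treats the downward part. We solve a Stein equation of compound Poisson type (cf.\ \cite{BCL}) and obtain a sharp bound on the mean distance to the threshold. The second step adds the upward jumps gradually. For a family of test functions, a certain monotonicity property survives this process. It follows that the expectation of the test function cannot lie strictly between the true probability of staying below the threshold and a larger conjectured value. A continuous deformation of the test function then finishes the proof.

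\vskip 3mm
We apply the result to the median-of-means estimator. Under an $\alpha$-th moment assumption it has the optimal rate \cite{BCBL,DLLO}. The usual constants, including the one optimized for $\alpha=2$ in \cite{NP}, come from Markov's inequality on each block. We determine the exact constant for the best number of equal blocks, for every $\alpha\in(1,2)$.

\vskip 3mm
Section \ref{poisson} proves the inequality for Poisson sums. Section \ref{empirical} gives the matching upper and lower bounds for the empirical mean. Section \ref{mom} treats the median-of-means estimator.

\section{Compensated Poisson sums and their deviation analysis}\label{poisson}

Let $\nu$ be a finite measure on $\R$ with
$$V(\nu)=\int|z|^\alpha\,\nu(dz)<\infty.$$
Denote by $S_\nu$ the sum of the points of a Poisson process with intensity $\nu$, minus its mean. We call the points jumps. Our aim is to prove $\PP(S_\nu\ge t)\le Q_\alpha(t)$ when $V(\nu)\le1$. In the lemmas of this section, all intensities are supported on finitely many nonzero points.

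We start with downward jumps. Let $\mu\ne0$ be supported in $(0,1]$, let $W=-S_\mu$, and put
$$\sigma^2=\int z^2\mu(dz),\qquad \eta=\frac1{\sigma^2}\int z^2\,\frac{1-z}{1+z}\,\mu(dz),\qquad \Lambda(s)=\E[W;W\ge s]\ge0.$$
With $\psi_1(\theta)=e^{-\theta}-1+\theta$, define
$$\psi(\theta)=\log\E e^{\theta W}=\int\psi_1(\theta z)\,\mu(dz),\qquad \Phi(t)=\int_0^\infty e^{-\theta t-\psi(\theta)}\,d\theta.$$
We have $\psi(\theta)\le\sigma^2\theta^2/2$ for $\theta\ge0$. The function $\Phi$ is convex and non-increasing, and it is finite exactly when $t>-\int z\,d\mu$. We use the convention $0\cdot\infty=0$.

\begin{lemma}\label{stein}
Let $\ell=1$ if $s<0$, and $\ell=1-5\eta/6$ if $s\ge0$. Then
$$\PP(W<s)\ge\Lambda(s)\,\Phi(\ell-s).$$
\end{lemma}

\begin{proof}
We may assume $\Lambda(s)>0$, so that $s\le\int z\,d\mu$. Put $Y=s-W$. The Stein--Chen identity for each Poisson count gives
\begin{equation}\label{id}
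\E[(Y-s)f(Y)]=\int z\,\E[f(Y+z)-f(Y)]\,\mu(dz)
\end{equation}
for $f$ bounded on the support of $Y$, which is a locally finite set. Define a measure $\chi$ on $(0,1]$ by
$$\int f\,d\chi=\int z\,\E[f(Y+z);\,Y\le0<Y+z]\,\mu(dz).$$
Taking $f=\one_{(0,\infty)}$ in \eqref{id} shows that $\chi$ has mass $\Lambda(s)$. For $t>-s$,
$$t\Phi(t)-\int z[\Phi(t+z)-\Phi(t)]\,\mu(dz)=\int_0^\infty(t+\psi'(\theta))e^{-\theta t-\psi(\theta)}d\theta=1.$$
Taking $f(y)=\Phi(y-s)\one_{\{y>0\}}$ therefore gives $\PP(W<s)=\int\Phi(y-s)\,\chi(dy)$. By Jensen's inequality it remains to prove $\int(\ell-y)\,\chi(dy)\ge0$. This is clear if $\ell=1$.

Assume $s\ge0$ and $\delta=5\eta/6>0$. Let $q(y)=(1-\eta)\delta^{-1}(y+\delta)_+^2\one_{\{y\le0\}}$. For $f=q$ the left side of \eqref{id} is non-positive. Hence $\int(\ell-y)\,\chi(dy)\ge\E[K(Y);Y\le0]$, where
$$K(y)=\int z\big\{(\ell-y-z)\one_{\{y+z>0\}}+q(y+z)-q(y)\big\}\,\mu(dz).$$
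If $y\le-\delta$, the expression in braces is non-negative. Otherwise put $r=(y+\delta)/\delta\in(0,1]$. We claim that the expression is at least
$$2rz\Big(\frac{1-z}{1+z}-\eta\Big).$$
The definition of $\eta$ then gives $K(y)\ge0$.

If $y+z\le0$, the expression is at least $2r(1-\eta)z$ by convexity, which is enough. If $y+z>0$, it equals $1-z-r\delta-(1-\eta)r^2\delta$. This is at least $r(1-z-G)$, where $G=\delta(2-\eta)$. So it suffices that
$$(1+z)\Big(\frac{1-G}{z}+1+2\eta\Big)\ge4.$$
By the Cauchy--Schwarz inequality, the left side is at least $(\sqrt{1-G}+\sqrt{1+2\eta})^2$. Since $(2-\eta)(2+\eta)^2\le256/27<48/5$, we have $G\le8\eta/(2+\eta)^2$. Thus $\sqrt{1-G}\ge\frac{2-\eta}{2+\eta}$. Also $\sqrt{1+2\eta}\ge\frac{2+3\eta}{2+\eta}$, and these two bounds add up to $2$.
\end{proof}

\begin{lemma}\label{jensen}
Let $\sigma^2\le\rho\le4/3$. There is $a=a(\rho)>0$ such that, for all $s$,
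$$\Phi(1-5\eta/6-s)\ge\frac{e^\rho-1}{\rho}\,e^{a(s-\rho)}.$$
For $\rho=4/3$ we have $\rho a\ge1.78$.
\end{lemma}

\begin{proof}
Let $\Theta$ have density $\frac{\rho}{e^\rho-1}e^{(\rho-1)\theta-\rho\psi_1(\theta)}$ on $(0,\infty)$, and put $a=\E\Theta$. By Jensen's inequality, it is enough to show
\begin{equation}\label{loss}
\E[\psi(\Theta)-\sigma^2\psi_1(\Theta)]\le5\eta a/6.
\end{equation}
We have $(1-e^{-\rho})\PP(\Theta>\theta)=1-\exp(-\rho e^{-\theta})$. The function $1-e^{-u}$, $u\ge0$, lies above its Taylor polynomial of degree $4$ and below that of degree $3$. The lower bound gives
$$(1-e^{-\rho})a\ge\rho\,c_1(\rho),\qquad c_1(\rho)=1-\frac\rho4+\frac{\rho^2}{18}-\frac{\rho^3}{96}.$$
The derivative of $z^{-2}\psi_1(\theta z)-\psi_1(\theta)$ in $\theta$ is non-negative. Its integral against $e^{-j\theta}$ is $(1-z)/(j(j+1)(j+z))$. So the upper bound gives
\begin{align*}
(1-e^{-\rho})\,\E\big[z^{-2}\psi_1(\Theta z)-\psi_1(\Theta)\big]
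&\le(1-z)\Big(\frac{\rho}{2(1+z)}-\frac{\rho^2}{12(2+z)}+\frac{\rho^3}{72(3+z)}\Big)\\
&\le\frac{1-z}{1+z}\,c_2(\rho),\qquad c_2(\rho)=\frac\rho2-\frac{\rho^2}{24}+\frac{\rho^3}{192}.
\end{align*}
Here we used $\frac{2+z}{3+z}\le\frac34$ and then $\frac{1+z}{2+z}\ge\frac12$. On $(0,4/3]$, $c_1$ decreases to $20/27$ and $c_2$ increases to $49/81$. Thus $c_2\le5c_1/6$, and integration against $z^2\mu(dz)$ yields \eqref{loss}. For $\rho=4/3$ we get $\rho a\ge\frac{16}{9}\cdot\frac{20}{27}(1-e^{-4/3})^{-1}>1.78$.
\end{proof}

The next inequality is an equality for $\mu=\rho\delta_1$ and $s=\rho$.

\begin{lemma}\label{short}
Let $0.93\le\rho\le5/4$ and $\sigma^2\le\rho$. Then, for all $s\le\rho$,
$$\E(s-W)_+\le\frac{\rho}{1-e^{-\rho}}\,\PP(W<s).$$
The same holds trivially for $W=0$.
\end{lemma}

\begin{proof}
By Lemma \ref{stein},
$$\E(s-W)_+=s\PP(W<s)+\Lambda(s)\le\big(s+1/\Phi(\ell-s)\big)\PP(W<s).$$
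The function $\psi$ is convex with $\psi(0)=0$, hence superadditive. Writing $\Phi^2$ as a double integral gives $\Phi^2\ge-\Phi'$. So $s+1/\Phi(\ell-s)$ is non-decreasing in $s$ for fixed $\ell$. For $0\le s\le\rho$, Lemma \ref{jensen} bounds it by $\rho+\rho/(e^\rho-1)=\rho/(1-e^{-\rho})$.

For $s<0$ it is at most $1/\Phi(1)$. Let $I_0=\int_0^\infty e^{-\theta-\theta^2/2}d\theta=0.6556\ldots$. The tangent at $\rho=1$ gives
$$\Phi(1)\ge\int_0^\infty e^{-\theta-\rho\theta^2/2}d\theta\ge I_0-(\rho-1)(I_0-\tfrac12).$$
At $\rho=0.93$ and $\rho=5/4$, the right side exceeds $0.66$ and $0.61$ respectively. The convex function $(1-e^{-\rho})/\rho$ is below $0.66$ and $0.58$ at these points. Hence $\Phi(1)\ge(1-e^{-\rho})/\rho$ on the whole interval.
\end{proof}

Large downward jumps can be removed without loss.

\begin{lemma}\label{trunc}
Let $V(\nu)\le V_0$, and let $s,z_0>0$ satisfy $sz_0^{\alpha-1}\ge V_0$. Then there is $\nu'$ supported in $[-z_0,\infty)$ with $V(\nu')\le V_0$ and $\PP(S_\nu\ge s)\le\PP(S_{\nu'}\ge s)$. If $\nu$ has no mass on $(0,\infty)$, neither has $\nu'$.
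\end{lemma}

\begin{proof}
Put $d(c)=\int(-y-cz_0)_+\nu(dy)$. If $d(1)=0$, take $\nu'=\nu$. Otherwise let $c\in[0,1)$ be the smallest number such that $d(c')\ge(1-c')s$ for all $c'\in[c,1]$. Let $\nu_c$ be the image of $\nu$ under $y\mapsto\max(y,-cz_0)$. For $y,b\ge0$,
$$(y^\alpha-b^\alpha)_+=\alpha b^{\alpha-1}(y-b)_++\alpha(\alpha-1)\int_b^\infty r^{\alpha-2}(y-r)_+dr.$$
Use this with $b=cz_0$ to compare $\nu$ with $(s/z_0)\delta_{-z_0}$, whose function $d$ is $(1-c')_+s$. Since $d(1)>0$, we obtain
$$V(\nu)-V(\nu_c)>sz_0^{\alpha-1}(1-c^\alpha)\ge V_0(1-c^\alpha).$$
Thus $V(\nu_c)<c^\alpha V_0$. This forces $c>0$, and then $d(c)=(1-c)s$ by continuity. In the natural coupling, $S_\nu\le S_{\nu_c}+d(c)$. So we can take for $\nu'$ the image of $\nu_c$ under $y\mapsto y/c$.
\end{proof}

\begin{lemma}\label{tail}
Let $W$ be a compensated Poisson sum with downward jumps of any size and variance $\sigma^2$. If $0.93\le\rho\le5/4$, $s>0$ and $s^2\ge\rho\sigma^2$, then
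$$\frac{\PP(W\ge s)}{\PP(W<s)}\le\frac1{e^\rho-1}\Big(\frac{\rho\sigma^2}{s^2}\Big)^{3/2}.$$
\end{lemma}

\begin{proof}
Assume $\sigma>0$. Put $r=s^2/\sigma^2$, $r_0=\min(r,4/3)$ and $y=\sqrt{r/r_0}$. Rescale so that $\sigma^2=r_0$ and $s=r_0y$. By Lemma \ref{trunc} with $\alpha=2$, we may replace $W$ by a sum with jumps in $[-1,0)$ and variance at most $r_0$. Since $\Lambda(s)\ge s\PP(W\ge s)$, Lemmas \ref{stein} and \ref{jensen} give
$$r^{3/2}\,\frac{\PP(W\ge s)}{\PP(W<s)}\le\omega(r_0)\,y^2e^{-r_0a(r_0)(y-1)},\qquad\omega(r)=\frac{r^{3/2}}{e^r-1}.$$
The function $\omega$ decreases on $[0.93,\infty)$, because $r/(1-e^{-r})>3/2$ there. If $r\le4/3$, the right side is $\omega(r)\le\omega(\rho)$. If $r>4/3$, it is at most
$$\omega(4/3)\,(2/1.78)^2e^{-0.22}<0.56<\omega(5/4)\le\omega(\rho).$$
This proves the lemma in both cases.
\end{proof}

We now add the upward jumps. For $\theta,x>0$ put
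$$A=e^{\theta x}-1,\qquad\kappa=\frac\theta A,\qquad h(y)=\frac{(1-e^{-\theta y})_+}{1-e^{-\theta x}}.$$
On $(0,\infty)$ the function $h$ is concave, with $h(x)=1$ and $h'=\theta+\kappa-\theta h$. For a random variable $U$ write $\phi_U(s)=\E h(s-U)$. The function $e^{-\kappa s}\phi_U(s)$ is locally Lipschitz, and its left derivative is
\begin{equation}\label{der}
(\theta+\kappa)e^{-\kappa s}\big(\PP(U<s)-\phi_U(s)\big).
\end{equation}
Since $h(s-U)$ is a convex function of $e^{\theta U}$, we also have
\begin{equation}\label{jen}
\phi_U(s)\ge h\big(s-\theta^{-1}\log\E e^{\theta U}\big).
\end{equation}

\begin{lemma}\label{prop}
Let $S=W+Z$, where $W$ and $Z$ are independent compensated Poisson sums and $Z$ has only upward jumps. Put $\psi_W=\log\E e^{\theta W}$ and $\psi_Z=\log\E e^{\theta Z}$. Let $0<c\le e^{-\kappa x-\psi_W/A}$, and suppose that
$$\phi_W(s)\ge ce^{\kappa s}\quad\text{whenever }s\le x+\psi_W/\theta\text{ and }\PP(W<s)<\phi_W(s).$$
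Then
$$\phi_S(s)\ge\min\big\{1,\,ce^{\kappa s-\psi_Z/A}\big\}\quad\text{whenever }\PP(S<s)<\phi_S(s).$$
\end{lemma}

\begin{proof}
Let $(P_t)$ be the uncompensated compound Poisson process with $Z=P_1-\E P_1$. Choose $\gamma\ge0$ with $\E e^{\theta(P_1-\gamma)}=1$, and set
$$U_t=W-\psi_W/\theta+P_t-\gamma t,\qquad J_t(s)=e^{-\kappa s}\phi_{U_t}(s).$$
Then $e^{\theta U_t}$ is a martingale with mean one. Hence $J_t(s)$ is non-decreasing in $t$, and $J_t(s)\ge k(s):=e^{-\kappa s}h(s)$. Fix $0<L<ce^{\psi_W/A}$, so that $L<k(x)$. By \eqref{der} and the hypothesis, $\min(J_0,L)$ is non-decreasing on $(-\infty,x]$. We show that the same is true of $\min(J_1,L)$.

The function $k$ vanishes on $(-\infty,0]$, has a convex corner at $0$, and has a bounded second derivative on $(0,\infty)$. Moreover $J_t(s)=\E[e^{-\kappa U_t}k(s-U_t)]$. So there is $C_0$ such that $J_t(s)+C_0s^2$ is convex for all $t\in[0,1]$. Consequently, for a constant $C$ and any $\delta>0$,
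\begin{equation}\label{semi}
J_t(r)\le\max\{J_t(r_1),J_t(r_2)\}+C\delta^2\qquad(r_1\le r\le r_2\le r_1+\gamma\delta).
\end{equation}
Take $\delta$ with $1/\delta$ an integer, so small that $\gamma\delta$ is less than every jump of $P$ and $k>L$ on $[x-\gamma\delta,x]$. Define
$$\Delta_t=\max\Big\{C\delta^2,\ \sup_{s<s'\le x}\big(\min\{J_t(s),L\}-J_t(s')\big)\Big\}.$$
We claim that $\Delta_{t+\delta}\le e^{\kappa\gamma\delta}\Delta_t$.

Fix $s<s'\le x$. If $J_t(s')\ge L-\Delta_t$, then $J_{t+\delta}(s')\ge L-\Delta_t$, which is enough. Suppose that $J_t(s')<L-\Delta_t$. Then $J_t<L$ on $(-\infty,s']$, and $s'+\gamma\delta\le x$. Let $\xi=P_\delta-\gamma\delta$, which is either positive or equal to $-\gamma\delta$. We check that
\begin{equation}\label{step}
J_t(s-\xi)\le J_t(s'-\xi)+\Delta_t.
\end{equation}
If $J_t(s-\xi)\le L$, this follows from the definition of $\Delta_t$. Otherwise $\xi=-\gamma\delta$ and $s'<s-\xi<s'-\xi$. Since $J_t(s-\xi)>J_t(s')+C\delta^2$, \eqref{step} now follows from \eqref{semi}. Finally, $J_{t+\delta}(s)=\E[e^{-\kappa\xi}J_t(s-\xi)]$, so \eqref{step} proves the claim.

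It follows that $\Delta_1\le e^{\kappa\gamma}C\delta^2$. Letting $\delta\to0$ shows that $\min(J_1,L)$ is non-decreasing on $(-\infty,x]$.

Now suppose $\PP(S<s)<\phi_S(s)$, and put $r=s-(\psi_W+\psi_Z)/\theta$. If $r>x$, then $\phi_S(s)\ge1$ by \eqref{jen}. If $r\le x$, then $J_1$ has a negative left derivative at $r$ by \eqref{der}, so $J_1(r)\ge L$. Let $L\uparrow ce^{\psi_W/A}$.
\end{proof}

Next we fix the constants at which the two terms of \eqref{Q} meet. For $\lambda\in(0,1)$ put $\tau=1-\lambda$ and $\rho=-\log(1-e^{-\lambda})$, and consider
\begin{equation}\label{cross}
\tau/\lambda=(\rho/\tau)^{\alpha-1}.
\end{equation}
At $\lambda=0.347$ we have $\tau/\lambda>1.88>\rho/\tau>1$. At $\lambda=1/2$ we have $\tau/\lambda=1<\rho/\tau$. So \eqref{cross} has a root $\lambda\in(0.347,1/2)$, which is fixed for the rest of this section. Then $0.93<\rho<5/4$. Put
$$\epsilon_\alpha=1-e^{-\lambda}=e^{-\rho},\qquad b=e^\lambda-1=\frac1{e^\rho-1},\qquad z_0=\frac\tau\rho,\qquad x_0=\tau e^\lambda,\qquad\theta_0=\log\frac1\lambda.$$
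Both $z_0$ and $x_0$ are less than $1$, and \eqref{cross} gives
\begin{equation}\label{rel}
\lambda=\rho z_0^\alpha=\tau z_0^{\alpha-1},\qquad\tau^2/\rho=\lambda z_0^{2-\alpha}\le\lambda,\qquad t_\alpha:=\tau\lambda^{-1/\alpha}=\rho^{1-1/\alpha}.
\end{equation}
The parameters $(\theta,x)$ will move along the connected path $\Gamma$ formed by
$$\Gamma_1=(0,\theta_0]\times\{x_0\},\qquad\Gamma_2=\{\theta_0\}\times[x_0,1],\qquad\Gamma_3=[\theta_0,\infty)\times\{1\}.$$
Write $g=e^\theta-1-\theta$. On $\Gamma$ either $x=1$ or $\lambda e^\theta\le1$. Hence $\lambda(e^\theta-e^{\theta x})\le\theta(1-x)$, which is the same as
\begin{equation}\label{end}
\kappa(x-\tau)+\lambda g/A\le\lambda.
\end{equation}
Finally, let
$$D(M)=-\log(1-M)-A^{-1}\log(1+AM),\qquad0\le M<1.$$
This function is convex and increasing, with $D(0)=0$.

\begin{lemma}\label{num}
For every $(\theta,x)\in\Gamma$ there is $R_1\in[9/8,e^\lambda]$ such that, with $M_1=b/(b+R_1^3)$,
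\begin{align}
\log(1+bR_1^{-3})+\kappa\tau(R_1-1)&\le\lambda,\label{n1}\\
D(M_1)+\kappa(x-\tau)+\frac{\theta^2\tau^2}{2\rho A}&\le\lambda.\label{n2}
\end{align}
\end{lemma}

\begin{proof}
Put $p=\epsilon_\alpha(1-R_1^{-3})$ and $N=-\log(1-p)\ge p(1+p/2)$. Then
$$\log(1+bR_1^{-3})=-\log(1-M_1)=\lambda-N,\qquad\epsilon_\alpha-M_1=(1-M_1)p.$$
We use $\epsilon_\alpha>0.293$, $e^{-\lambda}<0.707$ and $0.414<b<0.65$. In particular $bR_1^{-3}<1/2$.

\emph{On $\Gamma_1$.} Let $\zeta=\theta x_0$ and $w=\zeta/(e^\zeta-1)$. Then \eqref{n1} reads $N\ge we^{-\lambda}(R_1-1)$. We also have
$$\log(1+AM_1)\ge\zeta M_1+\tfrac12\zeta^2M_1(1-M_1).$$
Indeed, for fixed $M_1$ the second derivative of the left side in $\zeta$ is $\pi(1-\pi)$, where $\pi=M_1e^\zeta/(1+AM_1)$. This $\pi$ stays in $[M_1,1-M_1]$ because $e^\zeta<3<(R_1^3/b)^2$. Moreover $e^{-2\lambda}/\rho=(1-e^{-\rho})^2/\rho$ increases with $\rho\in(0,5/4]$, and so is less than $0.408$. Therefore \eqref{n2} follows from
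\begin{equation}\label{quad}
\frac Np\Big(1+\frac\zeta2+\frac{\zeta^2}6\Big)\ge1-M_1+H\zeta,\qquad H=\frac{0.408-M_1(1-M_1)}{2p}.
\end{equation}
We choose $R_1$ as in the following table, whose entries follow from the bounds on $\epsilon_\alpha$, $e^{-\lambda}$ and $b$.
$$\begin{array}{c|c|c|c|c|c|c|c}
&R_1&p\ge&N\ge&we^{-\lambda}(R_1-1)\le&N/p\ge&1-M_1\le&H\le\\\hline
\zeta\le0.3&9/8&0.0872&0.091&0.089&1.04&0.775&1.35\\
\zeta>0.3&5/4&0.1429&0.154&0.152&1.07&0.826&0.93
\end{array}$$
Both rows give \eqref{n1}. In the first row, the difference of the two sides of \eqref{quad} is at least $0.265-0.83\zeta>0$. In the second it is at least $0.244-0.395\zeta+0.178\zeta^2$, which has no real root.

\emph{On $\Gamma_2\cup\Gamma_3$.} Take $R_1=e^\lambda$. Then $p>0.18$, so $N\ge1.09p$. Let $\zeta_0=\theta_0x_0$, which decreases with $\lambda$. We have $\kappa\tau(R_1-1)=\kappa x_0\epsilon_\alpha\le\epsilon_\alpha\zeta_0/(e^{\zeta_0}-1)$. Thus \eqref{n1} follows from
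$$1.09(1-e^{-3\lambda})\ge\zeta_0/(e^{\zeta_0}-1).$$
For $\lambda\le0.4$, the left side exceeds $0.70$ and the right side is below $0.65$. For $\lambda\ge0.4$, the corresponding bounds are $0.76$ and $0.75$.

By \eqref{rel} and \eqref{end}, \eqref{n2} follows from $AD(M_1)\le\lambda(g-\theta^2/2)$. Now $bR_1^{-3}=(e^\lambda-1)e^{-3\lambda}\le4/27$, so $M_1\le4/31$. From $D'(M)\le(1+A)M/(1-M)$ and $D(M)\le-\log(1-M)$ we get $D(M_1)\le\min\{0.0092e^\theta,0.139\}$. As $\lambda>1/3$, it remains to check that
$$(e^\theta-1)\min\{0.0276e^\theta,\,0.417\}\le g-\theta^2/2\qquad(\theta\ge\log2).$$
The function $e^{-\theta}(g-\theta^2/2)-0.0276(e^\theta-1)$ is positive at $\log2$. It increases on $[\log2,2.2]$, because $\theta e^{-\theta}>0.24$ there. For $\theta\ge2.2$, the increasing ratio $(g-\theta^2/2)/(e^\theta-1)$ exceeds $0.42$.
\end{proof}

\begin{lemma}\label{start}
Let $W=S_\nu$, where $\nu$ is supported in $[-z_0,0)$ and $V(\nu)=u\lambda$ with $u\in[0,1]$. For every $(\theta,x)\in\Gamma$, the hypotheses of Lemma \ref{prop} hold with
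$$c=\exp\big(-\lambda-\kappa\tau+(1-u)\lambda g/A\big).$$
\end{lemma}

\begin{proof}
By \eqref{rel}, the variance of $W$ is at most $u\rho z_0^2=u\tau^2/\rho$. So $\psi_W\le u\theta^2\tau^2/(2\rho)\le u\lambda g$, and \eqref{end} gives $c\le e^{-\kappa x-\psi_W/A}$.

Let $s\le x+\psi_W/\theta$ satisfy $\PP(W<s)<\phi_W(s)$. We must prove
\begin{equation}\label{goal}
-\log\phi_W(s)+\kappa(s-\tau)+(1-u)\lambda g/A\le\lambda.
\end{equation}
Since $h(y)\le1+\kappa(y-x)$ for $y>0$, the condition on $s$ implies $\E(s-W)_+>x\PP(W<s)$. But $x\ge x_0=z_0\rho/(1-e^{-\rho})$. Lemma \ref{short}, applied to $W/z_0$, therefore shows that $R:=s/\tau>1$. Lemma \ref{tail} then gives
\begin{equation}\label{odds}
1/\phi_W(s)\le1+bu^{3/2}R^{-3}.
\end{equation}
Take $R_1$ and $M_1$ from Lemma \ref{num}.

Suppose first that $R\le R_1$, and put $\beta=\lambda-\kappa(s-\tau)$. As $s\le\tau e^\lambda\le x$, \eqref{end} gives $\lambda g/A\le\beta<1/2$. The function $\log(1+bR^{-3})+\kappa\tau(R-1)$ is convex in $R$ and equals $\lambda$ at $R=1$. So \eqref{n1} gives $bR^{-3}\le e^\beta-1$. The ratio $(e^{\beta u}-1)/u^{3/2}$ decreases on $(0,1]$, and hence \eqref{odds} yields $-\log\phi_W(s)\le\beta u$. The left side of \eqref{goal} is thus at most $\beta u+(\lambda-\beta)+(1-u)\beta=\lambda$.

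Suppose now that $R>R_1$, and put $M=(1-\phi_W(s))_+$. By \eqref{odds} and $bR_1^{-3}<1/2$,
$$M\le\frac{bR_1^{-3}u^{3/2}}{1+bR_1^{-3}u^{3/2}}\le uM_1.$$
By \eqref{jen} and $s-\psi_W/\theta\le x$, we have $1-M\ge h(s-\psi_W/\theta)$. This implies
$$\theta(s-x)\le\psi_W-\log(1+AM).$$
Since $D(M)\le uD(M_1)$, the left side of \eqref{goal} is at most
$$u\Big(D(M_1)+\kappa(x-\tau)+\frac{\theta^2\tau^2}{2\rho A}\Big)+(1-u)\Big(\kappa(x-\tau)+\frac{\lambda g}A\Big).$$
This is at most $\lambda$, by \eqref{n2} and \eqref{end}.
\end{proof}

We can now prove the central inequality.

\begin{theorem}\label{main}
Let $\alpha\in(1,2]$, and let $\nu$ be a finite measure on $\R$ with $\int|z|^\alpha\nu(dz)\le1$. Then
$$\PP(S_\nu\ge t)\le Q_\alpha(t)\qquad\text{for all }t>0,$$
and for each $t$ equality holds for some $\nu$ with a single atom. The maximum in \eqref{Q} is given by the first term if $t\ge t_\alpha$, and by the second if $t\le t_\alpha$.
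\end{theorem}

\begin{remark}
The transition occurs at the level $Q_\alpha(t_\alpha)=\epsilon_\alpha\in(0.293,0.394)$. For $t\ge t_\alpha$ the extremal event is that at least one upward jump occurs. For $t\le t_\alpha$ it is that no downward jump occurs.
\end{remark}

\begin{proof}
The measure $\lambda_t\delta_z$ with $z=\lambda_t^{-1/\alpha}$ gives probability $1-e^{-\lambda_t}$. With $r=t^{\alpha/(\alpha-1)}$, the measure $r\delta_z$ with $z=-r^{-1/\alpha}$ gives probability $e^{-r}$. So it suffices to prove the upper bound $1-e^{-\lambda_t}$ for $t\ge t_\alpha$, and the upper bound $e^{-r}$ for $t<t_\alpha$. These two bounds form a continuous function of $t$.

Round the jumps towards zero to a finite grid. This does not increase $V(\nu)$, and it changes $S_\nu$ by an arbitrarily small amount in $L^1$. We may therefore assume that $\nu$ has finite support.

\emph{The case $t\ge t_\alpha$.} Here $\lambda_t\le\lambda$. After rescaling, it is enough to prove that for all $\lambda'\in[0,\lambda]$,
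\begin{equation}\label{norm}
V(\nu)\le\lambda'\quad\Longrightarrow\quad\PP(S_\nu<1-\lambda')\ge e^{-\lambda'}.
\end{equation}
By \eqref{rel} and Lemma \ref{trunc}, we may assume that there are no jumps below $-z_0$. Let $j=\nu((1,\infty))$, and let $\nu'$ be the restriction of $\nu$ to $[-z_0,1]$. Then $V(\nu')\le\lambda'-j$, and
$$\PP(S_\nu<1-\lambda')\ge e^{-j}\,\PP\big(S_{\nu'}<1-(\lambda'-j)\big).$$
So we may also assume that there are no jumps above $1$.

Split $S=S_\nu=W+Z$ into its downward and upward parts, and let $u\lambda$ be the contribution of the downward part to $V(\nu)$. For $0<z\le1$ we have $e^{\theta z}-1-\theta z\le z^\alpha g$, so $\psi_Z\le(\lambda'-u\lambda)g$. Put $s=1-\lambda'$. For $(\theta,x)\in\Gamma$ and $c$ as in Lemma \ref{start},
$$ce^{\kappa s-\psi_Z/A}\ge\exp\Big(-\lambda+(\lambda-\lambda')\frac{e^\theta-1}{A}\Big)\ge e^{-\lambda'}.$$
Lemmas \ref{prop} and \ref{start} now show that there is no point of $\Gamma$ at which
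\begin{equation}\label{gap}
\PP(S<s)<\phi_S(s)<e^{-\lambda'}.
\end{equation}

On the other hand, $\phi_S(s)$ varies continuously along $\Gamma$. As $\theta\to\infty$ it tends to $\PP(S<s)$. As $\theta\to0$ it tends to
$$\frac{\E(s-S)_+}{x_0}\ge\frac{1-\lambda'}{(1-\lambda)e^\lambda}\ge e^{-\lambda'}.$$
If $\PP(S<s)<e^{-\lambda'}$, the intermediate value theorem would give a point satisfying \eqref{gap}. This proves \eqref{norm}.

\emph{The case $t<t_\alpha$.} Here $r<\rho$. Rescale so that $V(\nu)\le r$ and the threshold is $r$. Let $\nu'=\nu+(\rho-r)\delta_{-1}$, so that $V(\nu')\le\rho$. Considering the event that none of the added jumps occurs, we get
$$e^{-(\rho-r)}\,\PP(S_\nu\ge r)\le\PP(S_{\nu'}\ge\rho)\le1-e^{-\lambda}=e^{-\rho}.$$
The second inequality is the first case at $t_\alpha=\rho^{1-1/\alpha}$. Hence $\PP(S_\nu\ge r)\le e^{-r}$.
\end{proof}

\section{Matching upper and lower deviation bounds for the empirical mean}\label{empirical}

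We transfer Theorem \ref{main} to samples of a fixed size. All statements also hold for $m-\bar X$, by reflection.

\subsection{Upper bounds}

\begin{lemma}\label{upper}
Let $\Pi\in\mathcal P_\alpha(v)$, $n\ge1$ and $0<\delta<t$. Then
$$\PP\big(\bar X-m\ge t\,v^{1/\alpha}n^{1/\alpha-1}\big)\le Q_\alpha(t-\delta)+\frac{2}{\delta^\alpha\sqrt n}.$$
\end{lemma}

\begin{proof}
Extend the sample to an infinite sequence. Put $\xi_i=(X_i-m)/(nv)^{1/\alpha}$ and $\Sigma_k=\xi_1+\dots+\xi_k$. Let $N$ be an independent Poisson variable with mean $n$. Then $\Sigma_N$ has the law of $S_\nu$, where $\nu$ is $n$ times the law of $\xi_1$. So $\PP(\Sigma_N\ge t-\delta)\le Q_\alpha(t-\delta)$ by Theorem \ref{main}.

The von Bahr--Esseen inequality \cite[Theorem 2]{BE} states that $\E|\sum\xi_i|^\alpha\le2\sum\E|\xi_i|^\alpha$ for independent centred variables. Applied conditionally on $N$, it gives
$$\E|\Sigma_N-\Sigma_n|^\alpha\le2\E|N-n|/n\le2/\sqrt n.$$
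Markov's inequality for $|\Sigma_N-\Sigma_n|^\alpha$ finishes the argument.
\end{proof}

\subsection{Lower bounds}

Two-point laws show that Lemma \ref{upper} is asymptotically exact.

\begin{theorem}\label{mean}
For every $\alpha\in(1,2]$, $v>0$ and $t>0$,
$$\lim_{n\to\infty}\ \sup_{\Pi\in\mathcal P_\alpha(v)}\PP\big(\bar X-m\ge t\,v^{1/\alpha}n^{1/\alpha-1}\big)=Q_\alpha(t).$$
The limit is unchanged if the supremum is restricted to laws with two atoms.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma \ref{upper} and the continuity of $Q_\alpha$. For the lower bound, fix $r>0$ and let $B_i$ be independent Bernoulli variables with mean $p=r/n$. Since $\alpha>1$, we have $n\E|B_1-p|^\alpha\to r$. Take $X_i=\pm c_n(B_i-p)$, where $c_n>0$ makes the $\alpha$-th moment equal to $v$. Then $c_n\sim(nv/r)^{1/\alpha}$.

With the plus sign, $\sum X_i\ge c_n(1-r)$ with probability tending to $1-e^{-r}$. This level eventually exceeds $t(nv)^{1/\alpha}$ if $r<\lambda_t$. With the minus sign, $\sum X_i=c_nr$ with probability tending to $e^{-r}$. This level eventually exceeds $t(nv)^{1/\alpha}$ if $r>t^{\alpha/(\alpha-1)}$. In each case, let $r$ tend to its limiting value.
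\end{proof}

\section{Median-of-means for samples having finite $\alpha$-th moment with $\alpha\in(1,2)$}\label{mom}

For odd $k\le n$, form $k$ disjoint blocks of $B=\lfloor n/k\rfloor$ samples, and let $\hat\theta_k$ be the median of the block means. Its worst-case deviation at confidence $1-2\epsilon$ is
$$r_k(n,\epsilon)=\inf\Big\{r:\ \sup_{\Pi\in\mathcal P_\alpha(v)}\PP\big(|\hat\theta_k-m|>r\big)\le2\epsilon\Big\}.$$
Even when $\epsilon$ is tiny, the best $k$ lets each block fail with a probability of constant order. This is why we need Theorem \ref{mean} at moderate levels.

\subsection{Main result of this section}

With $T_\alpha$ as in \eqref{T}, put
$$I(q)=-\tfrac12\log\big(4q(1-q)\big),\qquad C_\alpha=\inf_{0<q<1/2}\frac{T_\alpha(q)}{I(q)^{1-1/\alpha}}.$$

\begin{theorem}\label{momthm}
Let $\alpha\in(1,2)$. If $n\to\infty$ and $\epsilon\to0$ with $\log(\epsilon^{-1})/n\to0$, then
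$$\min_{k}r_k(n,\epsilon)=(C_\alpha+o(1))\,v^{1/\alpha}\Big(\frac{\log\epsilon^{-1}}n\Big)^{1-1/\alpha}.$$
\end{theorem}

\begin{remark}
Table \ref{tab} gives rounded values for the four exponents used in \cite{CJLX}, together with the optimal constant $L_\alpha$ of \cite{PZ}. For $\alpha=1.2$ and $\alpha=1.5$, numerical minimization puts the best $q$ at the transition level $\epsilon_\alpha$, so both terms of \eqref{Q} matter. Taking $q=\epsilon_\alpha$ for an upper bound, and using $I(q)\le\log q^{-1}$ for a lower bound, shows that $C_\alpha\to1$ as $\alpha\downarrow1$. In this limit the median-of-means estimator loses nothing against the best ${\rm M}$-estimator.
\end{remark}

\begin{table}[htbp]
\centering
\caption{Transition levels and leading constants}\label{tab}
\begin{tabular}{c|c|c|c}
\hline
$\alpha$&$\epsilon_\alpha$&$C_\alpha$&$L_\alpha$\\\hline
1.9&0.304&3.44&1.30\\
1.8&0.315&3.36&1.23\\
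1.5&0.346&2.77&1.09\\
1.2&0.375&1.76&1.02\\\hline
\end{tabular}
\end{table}

\subsection{Proof of Theorem \ref{momthm}}

Take $v=1$ and write $L=\log\epsilon^{-1}$.

For the upper bound, fix $q\in(0,1/2)$ and $t>T_\alpha(q)$. Let $k$ be the smallest odd integer above $L/I(q)$. Then $B\sim nI(q)/L\to\infty$. By Theorem \ref{mean}, eventually each block mean exceeds $m+tB^{1/\alpha-1}$ with probability at most $q$, uniformly in $\Pi$. By Chernoff's bound, the median does so with probability at most $e^{-kI(q)}\le\epsilon$. The lower tail is treated in the same way, so $r_k\le tB^{1/\alpha-1}$. Now optimize over $t$ and $q$.

For the lower bound, take any sequence of odd $k\le n$. Passing to a subsequence, assume $k/L\to c\in[0,\infty]$. In each case we use $B^{1/\alpha-1}\ge(k/n)^{1-1/\alpha}$.

Suppose $0<c<\infty$. Choose $q<1/2$ with $cI(q)<1$, and $0<t<T_\alpha(q)$. Since $B\to\infty$, Theorem \ref{mean} gives laws under which each block mean is at least $m+tB^{1/\alpha-1}$ with probability at least $q$. By Stirling's formula, the median reaches this level with probability at least $e^{-kI(q)+o(k)}>2\epsilon$. Letting $t\uparrow T_\alpha(q)$ and then $I(q)\uparrow1/c$ gives
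$$\liminf\,r_k\,(n/L)^{1-1/\alpha}\ge C_\alpha.$$

In the other two cases, let $\xi$ be a Bernoulli variable with mean $p$, and note that $\E|\xi-p|^\alpha\le2p$.

Suppose $c=\infty$. Take $p=1/(2B)$ and samples distributed as $(p-\xi)/(2p)^{1/\alpha}$. A block mean equals $\frac12B^{1/\alpha-1}$ with probability $(1-p)^B\ge1/2$. The median is then at least this large with probability at least $1/2$. Hence $r_k(n/L)^{1-1/\alpha}\to\infty$.

Suppose $c=0$. Take $q=e^{-L/(2k)}\to0$, $p=2q/B$, and samples distributed as $(\xi-p)/(2p)^{1/\alpha}$. For large $n$, a block mean is at least $\frac12(4q)^{-1/\alpha}B^{1/\alpha-1}$ with probability at least $1-e^{-2q}\ge q$. This happens in all blocks with probability at least $q^k=\sqrt\epsilon>2\epsilon$. Hence
$$r_k\,(n/L)^{1-1/\alpha}\ge\tfrac18\,e^{L/(2\alpha k)}(k/L)^{1-1/\alpha}\to\infty.$$
The three cases together give the lower bound. \qed

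\end{document}
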